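# A Note on Short Cycles and Restricted LGG

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Kuželka and Ramon that two clauses of treewidth 1 need not have a least general generalization (LGG) among the clauses of treewidth 1. The counterexample consists of a two-literal clause and a four-literal clause. The argument extends to every treewidth bound $k \geq 1$, using two binary predicates.

## 1 Introduction

This note concerns *least general generalization* (LGG) [6] when both the input clauses and the result must belong to a prescribed set. The main theorem of Kuželka and Ramon [4, Theorem 4] says that such an LGG may fail to exist in the set of treewidth-1 clauses. Their proof, the only earlier one that we know, starts from two clauses with twelve literals each and forms their ordinary LGG. It then shows that the spines of certain four-colored trees must map injectively into any candidate. We replace this construction by two clauses in which a pair of opposite edges behaves differently: the two edges have different labels in one clause and equal labels in the other. A common generalization then has no directed cycle of length 1 or 2, whereas an LGG of treewidth 1 would need one. Neither the ordinary LGG nor an injectivity analysis is required. With a standard padding, the same clauses settle the case of treewidth $k>1$, left open in [4]. We also give a computer-free proof of the negative result of [4] for clauses with at most $n \geq 4$ atoms over one binary predicate.

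## 2 Preliminaries

We use the terminology of [4] and recall only what the proofs need.

**Clauses and θ-subsumption.** A *clause* is a finite set of literals, written as a disjunction. Terms are variables or constants, and $vars(C)$ is the set of variables of $C$. We write $C \preceq_\theta D$, and say that $C$ *θ-subsumes* or *generalizes* $D$, if $C\theta \subseteq D$ for some substitution $\theta$.

**Clauses as graphs.** A clause made of binary atoms without constants is viewed as a directed graph on its variables, in which $p(X,Y)$ is an edge from $X$ to $Y$ labeled $p$. Substitutions preserve constants, predicates and signs, so every generalization of such a clause is again of this form. Among these clauses, θ-subsumption is label-preserving homomorphism. Walks, paths and cycles in a clause are always directed, and a loop is a cycle of length 1. A walk that repeats a vertex contains a cycle.

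**Treewidth of a clause.** The *Gaifman graph* of $C$ is the simple undirected graph on $vars(C)$ joining distinct variables that share a literal. The *treewidth* of $C$ is that of this graph. Let $\mathcal{T}_k$ be the set of clauses of treewidth at most $k$. In particular, $C \in \mathcal{T}_1$ exactly when its Gaifman graph is a forest, and the main proof uses nothing else about treewidth. For $k>1$ we also use three standard facts (see [2, Chapter 12]): adding a vertex raises treewidth by at most one, taking a minor does not raise it, and the complete graph $K_t$ has treewidth $t-1$.

## 3 LGG in a Set

The following notion is from [4].

**Definition 1 (LGG in a set).** *Let $\mathcal{X}$ be a set of clauses and let $A,B \in \mathcal{X}$. An LGG of $A$ and $B$ in $\mathcal{X}$ is a common generalization $D \in \mathcal{X}$ of $A$ and $B$ such that $C \preceq_\theta D$ for each of their common generalizations $C \in \mathcal{X}$.*

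One pair with no LGG in $\mathcal{X}$ suffices to show that $\mathcal{X}$ has no *LGG operator*. Our way of finding such pairs builds on an example of Kuželka, Szabóová and Železný [5], reproduced as Example 1 in [4].

*Example 1.* Every path over one binary predicate generalizes both the cycle of length 2 and the cycle of length 3. No path is least general among these, since a longer path never θ-subsumes a shorter one.

The idea of testing a finite candidate against arbitrarily long clauses is thus due to earlier work, and it also underlies the proof in [4]. A closely related phenomenon is known for conjunctive queries, which need not have a finite overapproximation of bounded generalized hypertreewidth; see Barceló, Romero and Zeume [1]. On the positive side, it is pointed out in [4] that results of Horváth and Turán [3] give an LGG operator for forests of rooted directed trees.

Example 1 does not settle the case of $\mathcal{T}_1$, because the cycle of length 3 has treewidth 2. The difficulty is to produce the obstruction from two inputs whose graphs are themselves forests. Our inputs contain no constants, so it makes no difference whether constants are counted as vertices of the Gaifman graph.

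## 4 No LGGs for Clauses of Bounded Size

We begin with Theorem 1 of [4], which was proved there by exhaustive enumeration for $n=4$ and by padding with auxiliary ground atoms for larger $n$. Section 5 does not depend on this section.

**Theorem 1.** *For $n \geq 4$, the set $\mathcal{X}_n$ of clauses with at most $n$ atoms over one binary predicate $e$ has no LGG operator.*

*Proof.* Let $T = e(X,Y) \vee e(Y,Z) \vee e(X,Z)$.

Suppose first that $n \geq 5$. For $p \geq 2$, let $G_p$ be the cycle of length $p$ together with a new vertex that sends edges to two consecutive vertices of the cycle. It has $p+2$ edges and contains a copy of $T$. The length of each of its closed walks is divisible by $p$. Assume that $D$ is an LGG of $G_{n-3}$ and $G_{n-2}$ in $\mathcal{X}_n$. Then both $T$ and the path with $n$ edges θ-subsume $D$. A cycle in $D$ would have length divisible by $(n-3)(n-2)>n$, so there is none. Hence the path maps injectively into $D$ and uses all its edges. Thus $D$ is a path. But $T$ does not θ-subsume a path, a contradiction.

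For $n=4$ we take the pair from [4], namely $A = T \vee e(Z,X)$ and $B = T \vee e(Z,Y)$. An LGG $D$ of these clauses in $\mathcal{X}_4$ has no loop, and is θ-subsumed by $T$ and by the cycle of length 2. It therefore contains copies of both. Having at most four edges, it consists of a copy of $T$ and the reverse of one edge of that copy. Its three vertices are pairwise adjacent, so its homomorphisms to the loop-free clauses $A$ and $B$ are injective. By counting edges, both are isomorphisms. This is impossible, since $B$ has a vertex with no incoming edge and $A$ does not. □

## 5 No LGGs for Clauses of Bounded Treewidth

We now prove the main theorem of [4].

**Theorem 2.** *The set $\mathcal{T}_1$ has no LGG operator. Specifically, the treewidth-1 clauses*

$$
\begin{aligned}
A &= r(X,Y) \vee s(Y,X),\\
B &= r(U,U) \vee s(U,V) \vee r(V,V) \vee s(V,U)
\end{aligned}
$$

*have no LGG in $\mathcal{T}_1$.*

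*Proof.* Let $P_m \in \mathcal{T}_1$ be the path with $m \geq 1$ edges labeled alternately $r,s,r,s,\ldots$ In each of $A$ and $B$, the literals in the order written form a closed walk with alternating labels. Going around these walks shows that every $P_m$ generalizes both clauses.

Assume that $D$ is an LGG of $A$ and $B$ in $\mathcal{T}_1$. Then $P_m \preceq_\theta D$ for all $m$, so the finite clause $D$ contains a cycle. Since the Gaifman graph of $D$ is a forest, this cycle has length 1 or 2. Thus $D$ contains literals $p(Z,W)$ and $q(W,Z)$, which coincide if the cycle is a loop.

Mapping these literals into $A$ gives $p \neq q$. Mapping them into $B$, where loops are labeled $r$ and all other edges $s$, gives $p=q$. This is a contradiction. □

The clauses $A$, $B$ and $P_m$ have treewidth exactly 1, so the proof applies whether "treewidth 1" means "exactly 1" or "at most 1". The next remark shows that the result also does not depend on the particular form of our example.

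*Remark 1.* The following variants hold.

1. *One predicate suffices if negative literals are allowed.* Replace $r$ by $e$ and $s$ by $\neg e$ throughout.

2. *Loops are not needed.* The contrast with [3] is attributed in [4] to loops, but pairs of opposite edges are enough. Take
$$
\begin{aligned}
A' &= r(X,Y) \vee r(Y,Z) \vee s(Z,Y) \vee s(Y,X),\\
B' &= r(V,U) \vee r(U,V) \vee s(V,W) \vee s(W,V).
\end{aligned}
$$
Both are closed walks labeled $r,r,s,s$. Opposite edges have different labels in $A'$ and equal labels in $B'$. The same proof applies, with paths that repeat the pattern $r,r,s,s$.

3. *Positive literals over one binary and three unary predicates suffice.* For this we borrow the idea of separating colors from [4]. Start with all four $e$-edges on $\{X,Y\}$. Add $c_0(X),c_1(X),c_2(Y)$ to form one clause and $c_0(X),c_1(Y),c_2(Y)$ to form the other. No variable of a common generalization has two colors. Every path with vertices colored $c_0,c_1,c_2,c_0,\ldots$ generalizes both clauses, and so maps into any LGG in $\mathcal{T}_1$. The image of a long such path repeats a vertex, but never after one or two steps. The first repetition closes a cycle of length at least 3, which is impossible in $\mathcal{T}_1$.

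Kuželka and Ramon left the case $k>1$ open, while expecting a negative answer. It follows by the standard device of adding vertices adjacent to all others.

**Theorem 3.** *For every $k \geq 1$, there are two constant-free clauses of treewidth $k$ over two binary predicates that have no LGG in $\mathcal{T}_k$.*

*Proof.* Let $A$, $B$ and $P_m$ be as in the proof of Theorem 2. Take new variables $Z_1,\ldots,Z_{k-1}$, and for each of these clauses $C$ put

$$
C^+ = C \cup \{r(Z_i,Z_j) : 1 \leq i<j<k\} \cup \{r(Z_i,W) : 1 \leq i<k,\ W \in vars(C)\}.
$$

The Gaifman graph of $C^+$ is a tree with $k-1$ added vertices, and it contains $K_{k+1}$. Its treewidth is therefore $k$. Extending the earlier substitutions by fixing each $Z_i$ shows that every $P_m^+$ generalizes $A^+$ and $B^+$.

Assume that $D$ is an LGG of $A^+$ and $B^+$ in $\mathcal{T}_k$. An edge entering $Z_j$ must come from some $Z_i$ with $i<j$, so no new variable lies on a closed walk of $A^+$ or $B^+$. As before, literals $p(Z,W)$ and $q(W,Z)$ in $D$ would then give both $p \neq q$ and $p=q$. Hence $D$ has no cycle of length 1 or 2.

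Choose $m > |vars(D)|$ and $\theta$ with $P_m^+\theta \subseteq D$. The walk $P_m\theta$ contains a cycle, necessarily of length at least 3. Because $D$ has no loops, the vertices $Z_1\theta,\ldots,Z_{k-1}\theta$ are distinct and lie outside this cycle. They are adjacent to each other and to every vertex of the cycle. Contracting the cycle to a triangle gives a $K_{k+2}$ minor in the Gaifman graph of $D$. So $D$ has treewidth at least $k+1$, a contradiction. □

## 6 Conclusions

The absence of an LGG operator for treewidth-1 clauses has a simple cause. Long paths force a cycle into the LGG, treewidth 1 forces that cycle to have length at most 2, and two clauses with six literals in total can exclude all such cycles. With two binary predicates available, raising the treewidth bound does not restore the operator. This supports the conclusion of [4] in favor of the bounded LGG of [5], whose result is allowed to leave the prescribed set.
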